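# Partition Design for Weighted Parameter Averaging of SVMs

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted parameter averaging (WPA) splits $N$ examples among $M$ nodes, trains an SVM on each, and returns the linear combination of the $M$ solutions with the least global objective. On a random partition it can be far less accurate than the centralized SVM. We ask how much of this loss is due to the partition, and show that nearly all of it is. For every dataset in the unit ball, in any dimension, and for every $M$, there is a partition with at most $\lceil(1+\epsilon)N/M\rceil$ points per node on which WPA is within $O\big(\frac{\log^2N}{\epsilon\lambda N}\big)$ of the optimal objective. For fixed $\epsilon$ this is, up to logarithms, the statistical error of centralized training. The partition can be found in one pass. The main tool is an unbiased estimator of a sum of examples that is a multiple of a single SVM, trained on a subset of them. Toy datasets show that neither the learnt weights nor the designed partition is enough alone.

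## 1 Introduction

A simple way to train a support vector machine (SVM) on $N=ML$ examples is to give $L$ examples to each of $M$ nodes and combine the local solutions. Parameter averaging (PA) takes their mean [1, 2]. Its accuracy falls as $M$ grows. For a $\lambda$-strongly convex objective, centralized training has excess objective $O(\frac1{\lambda N})$ [3], whereas PA can be stuck at order $\frac1{\lambda L}$, the error of one node [4].

Das and Bhattacharya [5] proposed *weighted parameter averaging* (WPA), which minimizes the global objective over the span of the local solutions. They pointed out that its quality depends on how this span is placed. Izbicki and Shelton [6] proved an $O(\sqrt{d/N})$ estimation rate in dimension $d$ for a closely related method, under tail assumptions on the estimators. Lu et al. [7] found that it degrades in practice when there are many nodes. These works take the partition as given.

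Another approach is to choose the partition. Hsieh et al. [8] cluster the data and bound the error by the total kernel mass between clusters. One round of communication is exact when different nodes hold orthogonal data [9], or when $\lambda$ is so large that all examples lie inside the margin [10]. These guarantees need special data or a special $\lambda$.

In this paper, we ask whether *every* dataset has a balanced partition on which WPA is as good as the centralized SVM. To our knowledge this question is new. There are reasons to expect a negative answer. When $L<1/\lambda$, a single node may hold too few examples to learn from, and $M$ weights must repair errors in far more than $M$ dimensions. Nevertheless the answer is yes, provided that a node may exceed the average load by a factor $1+\epsilon$. We obtain an objective gap of $O(\frac{\log^2N}{\epsilon\lambda N})$, with no dependence on $M$ or on the dimension (Theorem 2.6). The logarithms can be removed when $\lambda L\ge 60\sqrt{\ln N}$ (Theorem 2.7).

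Another contribution is the technique, which we call *support vector peeling*. Train an SVM, delete each example with probability equal to its normalized dual variable, and repeat. The successive SVMs add up, in expectation, to a multiple of the sum of the examples. We show that their total length is small. A single local SVM can therefore stand in for a minibatch subgradient. The nearest analogue that we know is the unbiasedness of least squares under volume sampling [11]. The rest of the proof uses known ideas: the minibatch proximal method and its stability analysis [12], damping a step to offset compression noise [13], and phases with shrinking step sizes [14].

## 2 Partitioning by Support Vector Peeling

This section describes the problem, the peeling process and the partitioning algorithm. The bound on the gap is proved in Section 2.4.

### 2.1 Background

Let $z_i=y_ix_i$, $i=1,\dots,N$, be the signed examples, with $\|z_i\|\le1$ and $N=ML\ge2$. Put

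$$\ell_i(w)=\max(0,1-\langle w,z_i\rangle),\qquad f_i(w)=\tfrac\lambda2\|w\|^2+\ell_i(w),\qquad F_G=\frac1{|G|}\sum_{i\in G}f_i .$$

The SVM objective is $F=F_{\{1,\dots,N\}}$, with minimizer $w^*$ and minimum $F^*$. Our $\lambda/2$ is the $\lambda$ of [5]. We use the standard facts

$$\lambda\|w^*\|\le1,\qquad \tfrac\lambda2\|w^*\|^2\le F(0)=1,\qquad F(w)-F^*\ge\tfrac\lambda2\|w-w^*\|^2. \tag{1}$$

A node holding the set $T$ computes

$$\hat w_T=\arg\min_w\ \tfrac\lambda2\|w\|^2+\frac1L\sum_{i\in T}\ell_i(w).$$

For $|T|=L$ this is the local SVM of [5]. We keep the factor $1/L$ for parts of every size, so that $F$ is always the mean of the $M$ local objectives. Empty parts are allowed. For a partition $S_1,\dots,S_M$, let $\hat W=[\hat w_{S_1},\dots,\hat w_{S_M}]$. WPA minimizes $F(\hat W\beta)$ over $\beta\in\mathbb R^M$, and its *gap* is $\min_\beta F(\hat W\beta)-F^*$.

Let $C=1/(\lambda L)$. The optimality conditions characterize $\hat w_T$ as $C\sum_{i\in T}p_iz_i$, where $p_i\in[0,1]$ and

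$$p_i>0\Rightarrow\langle\hat w_T,z_i\rangle\le1,\qquad p_i<1\Rightarrow\langle\hat w_T,z_i\rangle\ge1. \tag{2}$$

Fix one such vector $p(T)$ for each $T$. Write $P_T=\sum_{i\in T}p_i(T)$ and $u_T=C\sum_{i\in T}z_i$.

**Lemma 2.1.**

(a) $\|\hat w_T\|^2\le CP_T$.

(b) $\langle\hat w_T,u_T-\hat w_T\rangle\ge C(|T|-P_T)$.

(c) If $T\ne\emptyset$, then $P_T\ge\min(1,1/C)$.

(d) If $\langle v,z_i\rangle\le1$ for all $i\in T$, then $\|\hat w_T-v\|^2+\|u_T-\hat w_T\|^2\le\|u_T-v\|^2$.

**Proof:** Parts (a) and (b) follow from the two implications in (2), since $u_T-\hat w_T=C\sum_{i\in T}(1-p_i)z_i$. For (c), either some $p_i=1$, or the margins on $T$ are at least $1$, in which case $1\le\|\hat w_T\|\le CP_T$. For (d), the hypothesis gives $\langle v,u_T-\hat w_T\rangle\le C(|T|-P_T)$. With (b) this gives $\langle\hat w_T-v,u_T-\hat w_T\rangle\ge0$, which is the claim. ∎

### 2.2 Support vector peeling

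Starting from a set $T_0$, obtain $T_{k+1}$ from $T_k$ by deleting each $i\in T_k$ independently with probability $p_i(T_k)$. Let $H=3+2\ln N$.

**Lemma 2.2.** Let $1/N\le\lambda\le1$ and $|T_0|\le L$. Then the process reaches $\emptyset$ almost surely, and

$$\mathbb E\sum_{k\ge0}\hat w_{T_k}=u_{T_0},\qquad \mathbb E\Big(\sum_{k\ge0}\|\hat w_{T_k}\|\Big)^2\le H\big(\|u_{T_0}\|^2+C^2L\big).$$

**Proof:** Write $\hat w_k,u_k,P_k$ for the quantities belonging to $T_k$. Let $\kappa$ be the first $k$ with $T_k=\emptyset$. By construction,

$$\mathbb E[u_{k+1}\mid T_k]=u_k-\hat w_k,\qquad \mathbb E\big[|T_{k+1}|\;\big|\;T_k\big]=|T_k|-P_k. \tag{3}$$

Hence $\sum_k\mathbb EP_k\le L$, and Lemma 2.1(c) gives $\mathbb E\kappa\le\max(L,1/\lambda)\le N$. Telescoping (3) proves the first claim. It also gives $\mathbb E|T_k|=\sum_{j\ge k}\mathbb EP_j$.

The deletions are independent, so by Lemma 2.1(b),

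$$\begin{aligned}\mathbb E\big[\|u_{k+1}\|^2\mid T_k\big]&\le\|u_k-\hat w_k\|^2+C^2P_k\\&\le\|u_k\|^2-\|\hat w_k\|^2-2C\,\mathbb E\big[|T_{k+1}|\;\big|\;T_k\big]+C^2P_k .\end{aligned}$$

Take expectations and sum over $k$. We have $\sum_k\mathbb E|T_{k+1}|=\sum_kk\,\mathbb EP_k$, and $CP_k\ge\|\hat w_k\|^2$ by Lemma 2.1(a). Therefore

$$Q:=\sum_k(2k+1)\|\hat w_k\|^2\quad\text{satisfies}\quad\mathbb EQ\le\|u_0\|^2+C^2L. \tag{4}$$

By the Cauchy–Schwarz inequality,

$$\Big(\sum_k\|\hat w_k\|\Big)^2\le Q\sum_{k<\kappa}\frac1{2k+1}\le Q\Big(H-1+\frac{\kappa}{6N^4}\Big). \tag{5}$$

The second step uses that the terms with $k<3N^4$ sum to at most $1+\frac12\ln(6N^4)\le H-1$.

The bound $\mathbb E\kappa\le N$ holds from every starting subset of $T_0$. Since $\kappa^3\le6\sum_{0\le a\le b\le c}\mathbf 1\{c<\kappa\}$, three uses of the Markov property give $\mathbb E\kappa^3\le6N^3$. Also $Q\le\kappa^2CL$ by Lemma 2.1(a). Thus $\mathbb E[Q\kappa]/(6N^4)\le CL/N\le C^2L$. The second claim now follows from (4) and (5). ∎

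### 2.3 A one-pass algorithm for partitioning

Let $\omega=\lceil3H\rceil$, $R=\lceil\log_2N\rceil$ and $J=\lfloor\epsilon M/4\rfloor$, where $\epsilon\in(0,1]$. For now assume

$$1/N\le\lambda\le1,\qquad J\ge4\omega R. \tag{6}$$

The other cases need no special partition and are treated in Theorem 2.6.

The basic step takes a batch $G$ of $L$ examples, a vector $w$ and a step size $\sigma\in(0,1]$. It first computes the proximal point

$$v=\arg\min_{v'}\ \sigma F_G(v')+\tfrac{\lambda(1-\sigma)}2\|v'-w\|^2. \tag{7}$$

This objective is $\lambda$-strongly convex. Its optimality conditions give $\alpha_i\in[0,1]$ with

$$v=w+\sigma(g-w),\qquad g=C\sum_{i\in G}\alpha_iz_i,\qquad \alpha_i>0\Rightarrow\langle v,z_i\rangle\le1. \tag{8}$$

In general $v$ is not a combination of $w$ and one local SVM. Peeling lets us replace the move towards $v$ by a random move that is.

> **Step$(G,w,\sigma)$**
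> 1. Compute $v$ and $\alpha$ from (7) and (8).
> 2. Put each $i\in G$ into $T_0$ independently with probability $\alpha_i$. Peel $T_0$, and let $\Lambda=\sum_{k\ge1}\|\hat w_{T_k}\|$.
> 3. Toss a fair coin.
>    - On heads, set $S=T_0$ and $Y=2(\hat w_S-w)$.
>    - On tails, draw $k\ge1$ with probability $\|\hat w_{T_k}\|/\Lambda$, and set $S=T_k$ and $Y=2\Lambda\hat w_S/\|\hat w_S\|$. If $\Lambda=0$, set $S=T_0$ and $Y=0$ instead.
> 4. Give $S$ to a new node. Return $v$ and $w^+=w+\frac\sigma\omega Y$.

Let $\sigma_r=2^{1-r}\omega R/J$, which is at most $\frac12$, and let $\rho=1-\sigma_0/\omega$.

> **Algorithm 1**
> 1. Order the examples by a uniformly random permutation $\pi$. Each call to Step reads the next $L$ examples. Within a phase, the output $w^+$ of one call is the input $w$ of the next.
> 2. *Phase 0.* Make $J$ calls with step size $\sigma_0$, starting from $w=0$. Let $\bar w_0$ and $\bar v_0$ be the averages of the inputs $w$ and of the points $v$, with call $j$ weighted in proportion to $\rho^{J-j}$.
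> 3. *Phases $r=1,\dots,R$.* Make $4\omega$ calls with step size $\sigma_r$, starting from $\bar w_{r-1}$. Let $\bar w_r$ and $\bar v_r$ be the corresponding uniform averages.
> 4. Spread all unassigned examples evenly over the unused nodes.

The algorithm makes $J+4\omega R\le\epsilon M/2$ calls, and each creates a part of size at most $L$. The other nodes receive at most $\lceil L/(1-\epsilon/2)\rceil\le\lceil(1+\epsilon)L\rceil$ examples each. A call solves one proximal problem and at most $L$ distinct nonempty SVMs, each on at most $L$ points.

Since $2\sigma/\omega\le1$, the vector $w^+$ is a nonnegative combination of $w$ and $\hat w_S$. By induction, $\bar w_R=\hat W\beta$ for some $\beta\ge0$.

### 2.4 Bound on the gap of WPA

The calls read the first $n$ examples of $\pi$, for some fixed $n\le N/2$. Call a square-integrable random vector *adapted* if it depends only on $\pi(1),\dots,\pi(n)$ and on coins independent of $\pi$. For an adapted vector $v$ define the held-out objective

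$$\mathcal R(v)=\mathbb E f_{\pi(N)}(v).$$

The functional $\mathcal R$ is convex, and $\mathcal R(w^*)=F^*$.

Lemma 2.3 bounds the noise in one call, and Lemma 2.4 relates $\mathcal R$ to the training objectives. Lemma 2.5 combines them into a bound on the progress of one call, which Theorem 2.6 sums over the phases.

**Lemma 2.3.** Given $G$ and $w$, we have $\mathbb EY=g-w$ and $\mathbb E\|Y\|^2\le\omega(\|g-w\|^2+C^2L)$.

**Proof:** We use the notation of the proof of Lemma 2.2. That lemma gives $\mathbb EY=\mathbb E\sum_{k\ge0}\hat w_k-w=\mathbb Eu_0-w=g-w$.

Next, $\mathbb E\|Y\|^2=2\mathbb E\|\hat w_0-w\|^2+2\mathbb E\Lambda^2$. Applying Lemma 2.2 from $T_1$,

$$\mathbb E\Lambda^2\le H\big(\mathbb E\|u_1\|^2+C^2L\big)\le H\big(\mathbb E\|u_0-\hat w_0\|^2+\tfrac54C^2L\big).$$

Also $\|\hat w_0-w\|^2\le H(\|\hat w_0-v\|^2+\|v-w\|^2)$, since $H\ge2$. By (8), Lemma 2.1(d) applies to $T_0$ and $v$. Hence

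$$\mathbb E\|\hat w_0-v\|^2+\mathbb E\|u_0-\hat w_0\|^2\le\mathbb E\|u_0-v\|^2\le\|g-v\|^2+\tfrac14C^2L .$$

Finally, $v$ lies on the segment from $w$ to $g$, so $\|g-v\|^2+\|v-w\|^2\le\|g-w\|^2$. Together these give $\mathbb E\|Y\|^2\le2H(\|g-w\|^2+\frac32C^2L)$. ∎

In particular, all vectors produced by Algorithm 1 are adapted.

**Lemma 2.4.**

(a) In any call, with any $\sigma\in(0,1]$, we have $\mathcal R(v)\le\mathbb EF_G(v)+2\sigma C$.

(b) Every adapted $v$ satisfies $\mathbb EF(v)-F^*\le2(\mathcal R(v)-F^*)+\frac4{\lambda N}$.

These are versions, for sampling without replacement, of bounds in [12] and [3]. They are proved in Appendix A.

**Lemma 2.5.** Consider a call with $\sigma\le\frac12$. Let $\theta$ be an adapted vector that is determined before the call reads its batch. Then

$$\mathcal R(v)+\frac{\lambda}{4\sigma}\mathbb E\|v-w\|^2\le\mathcal R(\theta)+\frac{\lambda\omega}{2\sigma}\mathbb E\Big[\Big(1-\frac\sigma\omega\Big)\|w-\theta\|^2-\|w^+-\theta\|^2\Big]+\frac52\sigma C .$$

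**Proof:** Condition on the past and on $G$. By Lemma 2.3 and the identity $v-w=\sigma(g-w)$,

$$\mathbb E\|w^+-\theta\|^2\le\|w-\theta\|^2+\frac1\omega\Big(\|v-\theta\|^2-\|w-\theta\|^2+\sigma^2C^2L\Big).$$

Strong convexity of (7) gives

$$\|v-\theta\|^2\le(1-\sigma)\big(\|w-\theta\|^2-\|v-w\|^2\big)-\frac{2\sigma}\lambda\big(F_G(v)-F_G(\theta)\big).$$

Substitute the second inequality into the first and multiply by $\lambda\omega/(2\sigma)$. The noise term becomes $\sigma C/2$, because $\lambda CL=1$. Now take expectations, and use $1-\sigma\ge\frac12$ and Lemma 2.4(a). Finally, $\mathbb EF_G(\theta)=\mathcal R(\theta)$, since the unread positions of $\pi$ are exchangeable given the past. ∎

**Theorem 2.6.** There is an absolute constant $c$ with the following property. For every dataset of $N=ML$ examples in the unit ball, every $\lambda>0$ and every $\epsilon\in(0,1]$, one randomized pass produces a partition into $M$ parts of size at most $\lceil(1+\epsilon)L\rceil$, and weights $\beta\ge0$, such that

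$$\mathbb EF(\hat W\beta)-F^*\le\frac{c\ln^2N}{\epsilon\lambda N}.$$

In particular, there is such a partition on which the gap of WPA obeys this bound.

**Proof:** Suppose first that (6) holds, and run Algorithm 1. Define

$$\Psi_r=\mathcal R(\bar v_r)+\frac\lambda{4\sigma_r}\mathbb E\|\bar v_r-\bar w_r\|^2 .$$

By convexity, $\Psi_r$ is at most the average of the left side of Lemma 2.5 over phase $r$, taken with that phase's weights.

In phase 0 take $\theta=w^*$. The weights $\rho^{J-j}(1-\rho)/(1-\rho^J)$ make the right side telescope. Since $\rho^J\le e^{-2R}\le N^{-2}$, we get from (1) that

$$\Psi_0\le F^*+\frac{\rho^J}{1-\rho^J}\cdot\frac\lambda2\|w^*\|^2+\frac52\sigma_0C\le F^*+\frac1N+\frac52\sigma_0C .$$

In phase $r\ge1$ take $\theta=\bar v_{r-1}$, and bound $1-\sigma_r/\omega$ by $1$. Telescoping over the $4\omega$ calls gives

$$\Psi_r\le\mathcal R(\bar v_{r-1})+\frac{\lambda}{8\sigma_r}\mathbb E\|\bar w_{r-1}-\bar v_{r-1}\|^2+\frac52\sigma_rC=\Psi_{r-1}+\frac52\sigma_rC .$$

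Hence

$$\Psi_R-F^*\le\frac1N+5\sigma_0C. \tag{9}$$

It remains to pass from $\bar v_R$ to $\bar w_R=\hat W\beta$. Let $D=\|\bar w_R-\bar v_R\|$. By (1), $\lambda\|\bar v_R\|D\le D+(F(\bar v_R)-F^*)+\frac\lambda2D^2$. Therefore

$$\begin{aligned}F(\bar w_R)-F^*&\le F(\bar v_R)-F^*+D+\lambda\|\bar v_R\|D+\tfrac\lambda2D^2\\&\le2\big(F(\bar v_R)-F^*\big)+2D+\lambda D^2\\&\le2\big(F(\bar v_R)-F^*\big)+\frac{\lambda}{\sigma_R}D^2+\frac{2\sigma_R}\lambda .\end{aligned}$$

We have $\sigma_R\le\frac1{2N}$ and $J\ge\epsilon M/5$. Lemma 2.4(b) and (9) now give

$$\mathbb EF(\bar w_R)-F^*\le4(\Psi_R-F^*)+\frac9{\lambda N}\le\frac{200\,\omega R}{\epsilon\lambda N}+\frac{13}{\lambda N}.$$

This is the required bound, since $\omega R=O(\ln^2N)$.

If (6) fails, use a uniformly random partition into equal parts.

- If $\lambda<1/N$, take $\beta=0$. The gap is at most $1<\frac1{\lambda N}$.
- If $M=1$, PA is exact. The same holds if $\lambda>1$, because then all local and global margins are below $1$ and all dual variables equal $1$, as in [10].
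- Otherwise $M\ge2$ and $\epsilon M<16\omega R$. Put weight $1$ on the first node and $0$ on the rest. Its solution is (7) with $\sigma=1$, so $\mathcal R(\hat w_{S_1})\le F^*+2C$ by Lemma 2.4(a). By Lemma 2.4(b), the expected gap is at most $\frac{4M+4}{\lambda N}$, which is again of the required order. ∎

When the nodes hold somewhat more than $1/\lambda$ examples, a different construction removes the logarithms. It uses $w^*$ itself, and is given in Appendix B.

**Theorem 2.7.** If $\lambda L\ge60\sqrt{\ln N}$, then every dataset in the unit ball has a partition into $M$ parts of size at most $2L$ on which the gap of WPA is at most $\frac{1400}{\lambda N}$.

## 3 Results on Toy Datasets

In this section we compare the designed partition with three alternatives: restricted weights, random partitions and centralized training. The symbols $e_j$ and $e_i'$ denote distinct orthonormal vectors.

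### 3.1 Comparison with mixture weights

PA and the mixture weights of [1] satisfy $\|\beta\|_1\le1$. No choice of balanced partition makes such weights accurate on all datasets.

**Proposition 3.1.** Let $\lambda\le\frac14$ and $M\ge4$. There is a dataset on which $F(\hat W\beta)-F^*\ge\frac1{4(1+8\lambda L)}$ for every partition into parts of size at most $2L$ and every $\beta$ with $\|\beta\|_1\le1$.

**Proof:** Let $z_i=\gamma e_1+e_i'/\sqrt2$ with $\gamma^2=2\lambda$, and let $\bar z$ be the mean of the $z_i$. Then $\langle\bar z,z_i\rangle=\|\bar z\|^2=\gamma^2+\frac1{2N}$ for all $i$. For a part $T$ of size $s\le2L$, symmetry and (2) give

$$\hat w_T=a\sum_{i\in T}z_i,\qquad 0\le a\le\frac1{s\gamma^2+1/2}. \tag{10}$$

So $0\le\langle\hat w_T,\bar z\rangle\le1-\frac{1-s/N}{1+2s\gamma^2}$. Hence $t=\langle\hat W\beta,\bar z\rangle$ satisfies $1-t\ge\frac1{2(1+8\lambda L)}$.

Put $q=\lambda/\|\bar z\|^2\le\frac12$. We have $F(\hat W\beta)\ge1-t+qt^2/2$, while $F^*\le F(\bar z/\|\bar z\|^2)=q/2$. The difference is at least $(1-t)/2$. ∎

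### 3.2 Comparison with random and stratified partitions

Making every part resemble the whole dataset is also not enough, even with unrestricted weights.

**Proposition 3.2.** Let $\lambda\le\frac1{36}$ and let $3$ divide $N$. There is a dataset with three groups of $N/3$ examples that has the following property. If every part has size at most $2L$ and contains at least $L/6$ examples of the second group, then the gap of WPA is at least

$$\frac1{48(1+12\lambda L)}-\frac3{64\lambda N}.$$

By Hoeffding's inequality, a random partition into equal parts meets this condition with probability at least $1-Me^{-L/18}$.

**Proof:** Let $\gamma^2=6\lambda$ and $h=1/(2+24\lambda L)$. The three groups consist of the examples

$$\gamma e_1+e_i'/\sqrt2,\qquad\gamma e_2,\qquad\frac\gamma{1+h}(2e_2-e_1+e_3).$$

Train a local SVM on the examples of the first two groups in a part. These groups are orthogonal, so the problem separates. The solution has $\gamma w_1\le1-h$ by (10), and $\gamma w_2=1$ because $C\gamma^2L/6=1$. The third group then has margin at least $1$. By (2), adding it does not change the solution. Thus every local SVM is orthogonal to $e_3$.

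The vector $(e_1+e_2+he_3)/\gamma$ has zero loss, so $F^*\le\frac16+\frac{h^2}{12}$. Now let $w\perp e_3$. Use $\ell_i(w)\ge a(1-\langle w,z_i\rangle)$, with $a=\frac34$, $0$ and $\frac{1+h}4$ on the three groups respectively. This gives

$$F(w)\ge\frac13+\frac h{12}+\frac\lambda2\|w\|^2-\langle w,b\rangle,\qquad b=\frac\gamma6(e_1+e_2)+\frac3{4\sqrt2N}\sum_ie_i' .$$

Since $\frac{\|b\|^2}{2\lambda}=\frac16+\frac3{64\lambda N}$, the gap is at least $\frac{h(1-h)}{12}-\frac3{64\lambda N}$. Finally, $h\le\frac12$. ∎

For example, take $M=L=\sqrt N$ and $\lambda=1/\sqrt N$. As $N$ grows, the gaps in both propositions stay above a positive constant. Theorem 2.6 gives $O(\log^2N/\sqrt N)$ on every dataset.

### 3.3 Comparison with centralized training

Suppose the examples are drawn independently from a distribution $\mathcal D$ on the unit ball, and let $F_{\mathcal D}$ be the expected objective. Appendix A shows that, however the partition depends on the data, the output $w$ of WPA satisfies

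$$\mathbb EF_{\mathcal D}(w)-\min F_{\mathcal D}\le2\,\mathbb E[F(w)-F^*]+\frac8{\lambda N}. \tag{11}$$

So the rates in Theorems 2.6 and 2.7 also hold for the expected objective.

A standard example shows that, for $\lambda N\ge1$, no learner has worst-case excess below $\frac1{8\lambda N}$. Let $z=s_je_j$, where $j$ is uniform on $\{1,\dots,2N\}$ and the signs $s_j$ are chosen at random beforehand. The objective separates over the coordinates, and each coordinate has optimal value $\frac1{2N}-\frac1{8\lambda N^2}$. At least $N$ coordinates are unseen, and each of them costs at least $\frac1{2N}$ in expectation.

WPA on a designed partition is therefore minimax optimal up to $O(\epsilon^{-1}\log^2N)$ for every $M$. In the range of Theorem 2.7 it is optimal up to a constant.

## 4 Conclusion

Every dataset has a balanced partition on which weighted parameter averaging matches centralized SVM training up to logarithmic factors, for any number of nodes and in any dimension. Both the learnt weights and the choice of partition are needed.

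The result concerns the accuracy that WPA can reach. Algorithm 1 is sequential, so it is not a faster SVM solver. Our balance condition bounds only the largest load, and the parts that carry weight may have fewer than $L$ examples. Whether the same rate holds with exactly $L$ examples on every node remains open.

## Appendix A

**Proof of Lemma 2.4(a).** Let $j$ be a position of $\pi$ in the current batch. Swapping positions $j$ and $N$ preserves the law of $\pi$ and leaves the input $w$ unchanged. It changes the objective (7) by a $(2\sigma/L)$-Lipschitz function. By strong convexity, the new minimizer $v'$ satisfies $\|v-v'\|\le2\sigma C$.

We have $\mathcal R(v)=\mathbb Ef_{\pi(j)}(v')$ and $\mathbb E\|v'\|^2=\mathbb E\|v\|^2$. Hence

$$\mathcal R(v)-\mathbb Ef_{\pi(j)}(v)=\mathbb E[\ell_{\pi(j)}(v')-\ell_{\pi(j)}(v)]\le2\sigma C.$$

Averaging over $j$ proves the claim. ∎

**Proof of Lemma 2.4(b).** Let $s_j$ be independent uniform signs. We use the contraction inequality [15]: for $1$-Lipschitz $\phi$ and real functions $t_j$ and $b$,

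$$\mathbb E\sup_w\Big[\sum_js_j\phi(t_j(w))+b(w)\Big]\le\mathbb E\sup_w\Big[\sum_js_jt_j(w)+b(w)\Big].$$

For any $n$ examples in the unit ball and any fixed $w^\circ$, it gives

$$\mathbb E\sup_w\Big[\frac1N\sum_{j\le n}s_j\ell_j(w)-\frac\lambda8\|w-w^\circ\|^2\Big]\le\frac2\lambda\mathbb E\Big\|\frac1N\sum_{j\le n}s_jz_j\Big\|^2\le\frac{2n}{\lambda N^2}. \tag{12}$$

Since $v$ is adapted, $\mathbb Ef_{\pi(j)}(v)=\mathcal R(v)$ for all $j>n$. Therefore

$$\mathbb EF(v)-\mathcal R(v)=\mathbb E\Delta(v),\qquad\Delta=\frac1N\sum_{j\le n}\big(\ell_{\pi(j)}-\ell_{\pi(n+j)}\big).$$

Swapping positions $j$ and $n+j$ preserves the law of $\pi$. So multiplying the terms of $\Delta$ by the signs $s_j$ does not change the law of the function $\Delta$. Two applications of (12) give

$$\mathbb E\sup_w\Big[\Delta(w)-\frac\lambda4\|w-w^*\|^2\Big]\le\frac{4n}{\lambda N^2}\le\frac2{\lambda N}.$$

By (1), $\mathbb EF(v)-\mathcal R(v)\le\frac12(\mathbb EF(v)-F^*)+\frac2{\lambda N}$. Rearranging proves the claim. ∎

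**Proof of (11).** This is an in-expectation form of the main result of [3]. Let $w^\circ$ minimize $F_{\mathcal D}$. Symmetrization with an independent sample, and (12) with $n=N$, give

$$\mathbb E\sup_{w'}\Big[F_{\mathcal D}(w')-F(w')-\frac\lambda4\|w'-w^\circ\|^2\Big]\le\frac4{\lambda N}.$$

Apply this at the output $w$. Then use $\frac\lambda4\|w-w^\circ\|^2\le\frac12(F_{\mathcal D}(w)-F_{\mathcal D}(w^\circ))$ and $\mathbb EF^*\le F_{\mathcal D}(w^\circ)$. ∎

## Appendix B

**Proof of Theorem 2.7.** PA on equal parts is exact if $M=1$ or $\lambda>1$, so assume $M\ge2$ and $\lambda\le1$. We build parts whose local SVMs have all dual variables equal to $1$. The parts come from repeated halving with low discrepancy, a standard device for coresets [17].

Theorem 1.3 of [16] states the following. Given vectors $a_i$ of norm at most $1$ and numbers $\chi_i^0\in[-1,1]$, there are random signs $\chi_i$ such that $\xi=\sum_i(\chi_i-\chi_i^0)a_i$ satisfies $\mathbb Ee^{\langle\theta,\xi\rangle}\le e^{20\|\theta\|^2}$ for all $\theta$.

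Apply this to $\tilde z_i/\sqrt2$, where $\tilde z_i=(z_i,1)$. It rounds any numbers $q_i\in[0,1]$ to a random set $B$ such that

$$\xi=\sum_i(\mathbf 1_B(i)-q_i)\tilde z_i\quad\text{satisfies}\quad\mathbb Ee^{\langle\theta,\xi\rangle}\le e^{10\|\theta\|^2}. \tag{13}$$

Write $w^*=\frac1{\lambda N}\sum_i\alpha_i^*z_i$ with optimal dual variables $\alpha_i^*\in[0,1]$. Let $A=\{i:\alpha_i^*>0\}$, so that $\langle w^*,z_i\rangle\le1$ on $A$. Let $m$ be the power of two in $(M/4,M/2]$, and put $q_i=\alpha_i^*m/(2M)$ for $i\in A$. Then

$$C\sum_iq_iz_i=\frac m2w^*,\qquad\sum_iq_i\le\frac{mL}2 .$$

Round $q$ to a set $B\subseteq A$. Split $B$ in two by rounding the constant vector $\frac12$, and repeat on both halves until there are $m$ parts $S_1,\dots,S_m$. This uses $m$ roundings in all. For each part, $\sum_{i\in S_j}\tilde z_i$ equals $\frac1m\sum_iq_i\tilde z_i$ plus a combination of rounding errors. The absolute values of the coefficients are $1,\frac12,\dots,\frac1m$, and they sum to at most $2$.

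Let $t=15\sqrt{\ln N}$. Consider the event that every rounding error has inner product at most $t$ in absolute value with $(0,1)$ and with each $(z_i,0)$. By (13) and a union bound, it fails with probability at most $2m(N+1)e^{-t^2/40}\le\frac14$. On this event, since $L\ge\lambda L\ge4t$,

$$|S_j|\le\frac L2+2t\le L,\qquad\langle u_{S_j},z_i\rangle\le\frac12+2Ct\le1\quad\text{for }i\in A .$$

So $p\equiv1$ satisfies (2), and $\hat w_{S_j}=u_{S_j}$. Consequently

$$\frac2m\sum_{j\le m}\hat w_{S_j}=w^*+r,\qquad r=\frac{2C}m\sum_{i\in A}(\mathbf 1_B(i)-q_i)z_i .$$

For each $i$ we have $\ell_i(w^*+r)-\ell_i(w^*)+\alpha_i^*\langle r,z_i\rangle\le|\langle r,z_i\rangle|$. Averaging over $i$ gives

$$F(w^*+r)-F^*\le\frac\lambda2\|r\|^2+\frac1N\sum_i|\langle r,z_i\rangle| . \tag{14}$$

By (13), the sum defining $r$ has second moment at most $20$ in each unit direction. It lies in a fixed subspace of dimension at most $N$, and $2C/m\le8/(\lambda N)$. So the right side of (14) has expectation at most $(640+36)/(\lambda N)$. By Markov's inequality it is at most $1400/(\lambda N)$ with probability at least $\frac12$.

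Both events therefore hold for some outcome. Spread the remaining examples evenly over the other $M-m\ge M/2$ nodes, with weight zero. Each of these nodes receives at most $2L$ examples. ∎
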